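\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{The}{Theorem}
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Lem}[The]{Lemma}
\numberwithin{equation}{section} \numberwithin{The}{section}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{Assessing dominance in survival functions: The optimal detection rate for right-censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how small a violation of dominance between two survival functions can be detected from right-censored samples of size $n$. The violation is measured by the Hellinger distance $\rho$ from the law of the data to the null hypothesis. We prove that the minimax detection boundary is
\[
\rho^2\asymp\frac{\log n}{n\log\log n}.
\]
It is attained by one test, which has level $\alpha$ at every sample size and needs no smoothness and no knowledge of the two censoring laws. No test does better, even if the censoring law is any known continuous distribution. The same boundary governs the detection of crossings. For complete data the boundary is strictly smaller, while the usual supremum test can miss every order of violation $\rho^2=o(n^{-1/2})$.
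\end{abstract}

\section{Introduction}

A treatment can be recommended regardless of the time horizon if its survival curve is never below that of its competitor. If the curves cross, the better choice depends on the horizon. The two situations must usually be told apart from right-censored data, and the evidence can be of very different kinds. A tiny gap may be conclusive early on, when few deaths have occurred, whereas a large gap may mean little once few patients remain at risk.

Recall that a lifetime $T$ is dominated by a lifetime $U$ if their survival functions satisfy $S_T(t)\le S_U(t)$ for all $t$. The tools available for this hypothesis include:
\begin{enumerate}
\item Supremum tests. For complete data, see \cite{BD,LSW}. Belzunce, Mart\'inez-Riquelme and Valenciano \cite{BMV}, our starting point, use the largest difference between two Kaplan--Meier curves. They bound its asymptotic size and prove consistency at fixed alternatives.
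\item Likelihood methods under order restrictions \cite{Dy,CM}.
\item Martingale tests, which are valid in finite samples. See \cite{ACST} for dominance with complete data, and \cite{TM} for stochastic exponentials with censored data.
\end{enumerate}

These works do not say how good a test of dominance can be. Minimax rates are known for positivity and other convex hypotheses in Gaussian models \cite{JN,BCG}, and, up to logarithms, for equality of cumulative hazards under separation in the supremum norm \cite{HY}. That norm, however, does not measure the information in the data. The Hellinger distance $\rho$ does: no test can detect a violation with much fewer than $\rho^{-2}$ observations, even if it is designed for that violation. We know of no earlier rate for dominance in this distance. It is not even clear that one exists, since a simple hypothesis cannot be tested uniformly in Hellinger distance without smoothness \cite{Ba}.

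This work shows that the number of observations needed to detect all violations of size $\rho$ is of exact order
\[
\frac1{\rho^{2}}\,\frac{\log(1/\rho)}{\log\log(1/\rho)}.
\]
The first logarithm counts the scales at which a violation can occur. The second comes from combining exponential martingales with \emph{signed} Chebyshev weights. We borrow the use of polynomials and of nearly indistinguishable mixtures from the estimation of nonsmooth functionals \cite{LNS,CL}, and especially from the work of Wu and Yang on unseen species \cite{WY}. Complex analysis is applied to Poisson mixtures in \cite{PW}.

The paper is arranged as follows. Section 2 constructs the test and proves its level and power (Theorems \ref{level} and \ref{power}). Section 3 proves the matching lower bound (Theorem \ref{lower}). Section 4 considers crossings, complete data and the supremum test. Section 5 discusses the scope of the results.

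\section{Optimal test for comparing survival functions. The case of independent samples}

We follow the model of \cite{BMV}. The first sample consists of independent copies of $(T\wedge C,I(T\le C))$, with law $P_T$, and the second of independent copies of $(U\wedge D,I(U\le D))$, with law $P_U$. The variables $T,U,C,D$ are positive and independent, with survival functions $q=(S_T,S_U,H_C,H_D)$. For a group $G\in\{T,U\}$, write $\Lambda_G=-\log S_G$ and $\pi_G(t)=P_G(X\ge t)$, where $X$ denotes the observed time. We assume the following.

A1: $S_T$ and $S_U$ are continuous. The censoring laws are arbitrary, and may have atoms or mass at $+\infty$.

A2: The samples are independent and both have size $n\ge3$.

Unequal sizes of the same order change only the constants. Surplus observations can be discarded, and our lower bounds hold for any size of the second sample.

The null hypothesis is
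\[
H_0: S_T(t)\le S_U(t),\text{ for all }t>0 .
\]
A finite horizon is covered by censoring everyone at that time. With $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, put
\[
\rho(q)^2=\inf_{q'\in H_0}\{h^2(P_T,P_T')+h^2(P_U,P_U')\},\qquad r_n=\frac{\log n}{n\log\log n}.
\]
The infimum ranges over the censoring laws as well. By subadditivity of $h^2$ over products, a test of level $\alpha$ has power at most $\alpha+\sqrt n\,\rho(q)$ at $q$.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. From now on $c$ and $C$ denote positive constants that depend only on $\alpha$ and $\beta$, and all $o(1)$ terms are uniform in $q$. Set
\[
b=\frac{100}{\alpha\wedge\beta},\quad L=\lceil\log_2n\rceil,\quad K=\log L,\quad k=2+\lfloor K/50\rfloor,
\]
and let $\cL=\{1,2,4,\dots,2^{L-1}\}$.

The test is built in three steps.

\paragraph{Step 1: fixing the risk sets.}
From each sample take three disjoint parts, numbered 0, 1 and 2, of size $n_1=\lfloor n/3\rfloor$. Let $R^i_G(t)$ be the number of observed times in part $i$ of group $G$ that are at least $t$. Put
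\[
y_G(t)=\lfloor R_G^0(t)/(4b^2)\rfloor,\qquad y=y_T\wedge y_U .
\]
In parts 1 and 2, monitor at time $t$ the $y_G(t)$ subjects of lowest index among those at risk, or all of them if there are fewer. Record only the deaths of monitored subjects.

\begin{Lem}\label{poisson}
Outside an event of probability at most $50/b$,
\begin{equation}\label{risk}
y_G(t)\le n\pi_G(t)\le C(y_G(t)+1)\quad\text{for all }t\text{ and both }G,
\end{equation}
and the recorded deaths coincide with four processes which, given part 0, are independent Poisson processes with mean measures $y_G\,d\Lambda_G$.
\end{Lem}

\begin{proof}
Each $R_G^i(t)$ can be represented as the number of $n_1$ uniform variables below $\pi_G(t)$. By Daniels' inequality \cite{Da}, the probability that $R^0_G>bn_1\pi_G$ somewhere is at most $1/b$. Applying Chebyshev's inequality at the levels $n_1\pi_G=2^jb$, $j\ge0$, the probability that $R_G^i<n_1\pi_G/4$ somewhere on $\{n_1\pi_G\ge b\}$ is at most $\sum_j4/(2^jb)=8/b$. Outside these eight events, \eqref{risk} holds and $R^1_G\wedge R^2_G\ge y_G$.

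Given part 0, add fictitious deaths to part $i$ at rate $(y_G-R^i_G)^+d\Lambda_G$. The resulting counting process has the continuous deterministic compensator $\int y_G\,d\Lambda_G$, so it is Poisson by Watanabe's theorem \cite{Wa}. Outside the same events nothing has been added.
\end{proof}

In the rest of this section we condition on a part 0 that satisfies \eqref{risk}, and we work with the Poisson processes. This changes the rejection probability by at most $50/b$. Define
\[
\Gamma=\Lambda_U-\Lambda_T,\qquad V(t)=\int_0^t\Big(\frac{d\Lambda_T}{y_T}+\frac{d\Lambda_U}{y_U}\Big),
\]
so that $H_0$ says $\Gamma\le0$. For $\lambda\in\cL$ let $I_\lambda=\{t\ge0:y(t)\ge8\lambda\}$. This is empty or a closed interval $[0,\tau_\lambda]$. On it, put
\[
x_\lambda=\lambda\Gamma,\qquad v_\lambda=\lambda^2V .
\]

\paragraph{Step 2: choosing where to look.}
For each $\lambda$, part 1 determines a measure $\omega_\lambda=\omega^1_\lambda+\omega^2_\lambda+\omega^3_\lambda$ on $I_\lambda$.
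\begin{enumerate}
\item $\omega^1_\lambda$ gives mass $(\lambda/y_G(s))^2$ to each recorded death $s\in I_\lambda$ of group $G$. Its mean is $dv_\lambda$.
\item $\omega^2_\lambda$ gives mass $\lambda/(k\mu)$ to $\tau_\mu$, for each $\mu\in\cL$ with $\mu\ge\lambda$ and $I_\mu\ne\emptyset$.
\item Let $\hat\Gamma(t)$ be the sum of $1/y_U$ over the $U$-deaths up to $t$, minus the sum of $1/y_T$ over the $T$-deaths up to $t$. Let $\hat v_\lambda(t)=\omega^1_\lambda[0,t]$. Consider the cells
\[
\{t:\ y(t)\ge8k^4\lambda,\ \ i-1\le k^2\hat v_\lambda(t)<i\},\qquad i=1,\dots,2k^2 .
\]
In each nonempty cell, $\omega^3_\lambda$ gives mass $k^{-3}$ to the first maximizer of $\hat\Gamma$.
\end{enumerate}
The total mass of $\omega^2_\lambda+\omega^3_\lambda$ is at most $4/k\le2$.

\paragraph{Step 3: the statistic.}
Let $\Ch_k$ be the Chebyshev polynomial of degree $k$, and put
\begin{gather*}
f(x)=\Ch_k(2e^{x/(16k)}-1)-1,\qquad w(v)=ke^{-4v}p(e^{-v/k})^2,\\
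p(z)=\frac{1-\Ch_k(2z-1)/\Ch_k(1+2/k^2)}{1+k^2(1-z)} .
\end{gather*}
The numerator of $p$ vanishes at the zero of the denominator, so $p$ is a polynomial. All derivatives of $\Ch_k$ at 1 are nonnegative, and for $j\le k$ the $j$th is $\prod_{i<j}(k^2-i^2)/(2i+1)$. Hence
\begin{equation}\label{f}
-2\le f\le0\text{ on }(-\infty,0],\qquad f(x)\ge c(kx)^{26}\text{ for }x\ge0,\ k\ge26 .
\end{equation}
Also $\Ch_k(1+2/k^2)\ge3$, so $\{1+k^2(1-z)\}p(z)\in[2/3,4/3]$ on $[0,1]$. Using $1-e^{-v/k}\le v/k$ and $1-e^{-v/k}\ge(v\wedge1)/(2k)$, we get
\begin{equation}\label{w}
\frac{4ke^{-4v}}{9(1+kv)^2}\le w(v)\le2k,\qquad\int_0^\infty w(v)\,dv\le5 .
\end{equation}

Expand
\[
f(x)w(v)=\sum_{a,\sigma}c_{a,\sigma}e^{ax-\sigma v},\qquad B=\sum_{a,\sigma}|c_{a,\sigma}|,
\]
a finite sum with $a\in[0,1/16]$ and $\sigma\in[4,6]$. By Bernstein's ellipse inequality, a polynomial of degree $d$ that is bounded by 1 on $[0,1]$ is bounded by $6^d$ on the unit disc, and so are its coefficients. Thus $B\le16k^3216^k$, and $B^2\le L^{1/4}$ for large $n$.

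Using the recorded deaths $s$ of part 2, define
\[
Z_{\lambda,a,\sigma}(t)=\prod_{U:\,s\le t}\Big(1+\frac{a\lambda}{y_U(s)}-\frac{\sigma\lambda^2}{y_U(s)^2}\Big)\prod_{T:\,s\le t}\Big(1-\frac{a\lambda}{y_T(s)}-\frac{\sigma\lambda^2}{y_T(s)^2}\Big)
\]
and
\[
\hat W=\sum_{\lambda\in\cL}\int\sum_{a,\sigma}c_{a,\sigma}Z_{\lambda,a,\sigma}\,d\omega_\lambda .
\]
The test $\phi_n$ rejects $H_0$ if
\begin{equation}\label{test}
\max_{\lambda\in\cL}\,\sup_{t\in I_\lambda}Z_{\lambda,1,0}(t)\ge bL\qquad\text{or}\qquad\hat W>B\sqrt{30bL}.
\end{equation}

\begin{The}\label{level}
Under A1 and A2, the test $\phi_n$ rejects with probability at most $\alpha$ at every $q\in H_0$.
\end{The}

\begin{proof}
For a Poisson process with mean measure $m$ we have $E\prod(1+g)=\exp\int g\,dm$. Hence $EZ_{\lambda,a,\sigma}=e^{ax_\lambda-\sigma v_\lambda}$, and the conditional mean of $\hat W$ given part 1 is
\[
W=\sum_{\lambda\in\cL}\int f(x_\lambda)w(v_\lambda)\,d\omega_\lambda .
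\]

Take two of the products in $\hat W$, say $Z$ at $(\lambda,t)$ and $Z'$ at $(\lambda',t')$, with $\lambda'\le\lambda$. Let $x,v$ and $x',v'$ be the corresponding values. The factors of $Z$ are $1+g$ with $|g|\le\lambda/y_G$, and likewise for $Z'$. The same formula therefore gives $\mathrm{cov}(Z,Z')=EZ\,EZ'\,(e^u-1)$, where
\[
|u|\le\lambda\lambda'V(t\wedge t')\le\min\{(\lambda'/\lambda)v,\ (v+v')/2\}.
\]
Since $|e^u-1|\le|u|e^{|u|}$ and $v\le e^v$, it follows that
\[
|\mathrm{cov}(Z,Z')|\le(\lambda'/\lambda)\,e^{x^+/16-2v}\,e^{x'^+/16-2v'}.
\]
Summing over the dyadic scales, for every $q$,
\begin{equation}\label{var}
E(\hat W-W)^2\le3B^2\sum_{\lambda\in\cL}E\Big(\int e^{x_\lambda^+/16-2v_\lambda}d\omega_\lambda\Big)^2 .
\end{equation}
The variable $\int e^{-v_\lambda}d\omega^1_\lambda$ has mean and variance at most 1, so
\begin{equation}\label{ten}
E\Big(\int e^{-v_\lambda}d\omega_\lambda\Big)^2\le10 .
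\end{equation}

Under $H_0$ we have $W\le0$, and \eqref{var} is at most $30B^2L$. So the second event in \eqref{test} has probability at most $1/b$. Moreover, $Z_{\lambda,1,0}$ is bounded above by the nonnegative martingale $Z_{\lambda,1,0}e^{-x_\lambda}$, which has mean one. By Ville's inequality and a union bound, the first event also has probability at most $1/b$. The level is thus at most $52/b\le\alpha$.
\end{proof}

To study the power, we first bound $\rho$ by the violations at the different scales. The next lemma is a continuous-time relative of the subadditivity inequality of \cite{Ja}.

\begin{Lem}\label{hell}
Let $P$ and $P'$ have the same censoring survival function $H$. Let their cumulative hazards $\Lambda,\Lambda'$ be finite on $[0,\tau]$, with equal increments after $\tau$. If $\pi(t)=P(X\ge t)$, then
\[
h^2(P,P')\le12\int_0^\tau\pi\,(\sqrt{d\Lambda}-\sqrt{d\Lambda'})^2 .
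\]
\end{Lem}

\begin{proof}
Put $d\zeta=\frac12(\sqrt{d\Lambda}-\sqrt{d\Lambda'})^2$ and $\iota=\int_0^\tau HS\,d\zeta$. Integration by parts in the Hellinger affinity gives
\[
\tfrac12h^2(P,P')=\int_0^\tau H\sqrt{SS'}\,d\zeta .
\]
Up to the first time $s$ at which $S'=4S$, the integral is at most $2\iota$. If there is such an $s\le\tau$, the remainder is at most $2H(s)S(s)$, because $d\zeta\le-d\log\sqrt{SS'}$. Finally, $\frac12(d\Lambda-d\Lambda')\le\sqrt{2\,d\zeta\,d\Lambda}$, so the Cauchy--Schwarz inequality gives
\[
(\log2)^2\le2\int_0^sS\,d\zeta\int_0^s\frac{d\Lambda}{S}\le\frac{2\iota}{H(s)S(s)} .
\]
Hence $\frac12h^2\le12\iota$.
\end{proof}

Let $n$ be large. Since $\int_0^td\Lambda_G/\pi_G\le1/\pi_G(t)$, inequality \eqref{risk} gives $V\le C_0/y$ on $I_1$, for a constant $C_0\ge8$. Write $\{y\ge C_0\}=[0,\tau_0]$. For $t\le\tau_0$, let $\lambda(t)$ be the largest $\lambda\in\cL$ with $t\in I_\lambda$ and $v_\lambda(t)\le1$. By maximality, for $\lambda=\lambda(t)$,
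\begin{equation}\label{types}
y(t)<16\lambda\qquad\text{or}\qquad v_\lambda(t)>1/4 .
\end{equation}
Let $\cL_1$ be the set of values $\lambda(t)$ at times where the first possibility holds. With $\sup\emptyset=0$, define
\[
g_\lambda=\sup\Big\{\frac{k\,x_\lambda(t)^+}{(1+kv_\lambda(t))^{1/4}}:\ t\le\tau_0,\ \lambda(t)=\lambda\Big\}.
\]

\begin{Lem}\label{dist}
We have
\[
n\rho(q)^2\le C\Big(1+k^{-3/2}\sum_{\lambda\in\cL}g_\lambda^2+k^{-1}\sum_{\lambda\in\cL_1}(1+g_\lambda^2)\Big).
\]
\end{Lem}

\begin{proof}
We modify the hazards so that $H_0$ holds. By \eqref{risk}, one of the groups has $P_G(X>\tau_0)\le C/n$. After $\tau_0$, replace its hazard by that of the other group. This costs at most $C/n$ in $h^2$.

On $[0,\tau_0]$ put $r=y\wedge(\Gamma^+/V)$, with $0/0=0$, and $\kappa(s)=\sup_{s\le t\le\tau_0}r(t)$. Then $\kappa\le y$. Define
\[
d\Lambda^1_T=(1+\kappa/y_T)\,d\Lambda_T,\qquad d\Lambda_U^1=(1-\kappa/y_U)\,d\Lambda_U .
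\]
The new difference is $\Gamma^1=\Gamma-\int_0^{\cdot}\kappa\,dV\le\Gamma-rV$. Thus $\Gamma^1(t)>0$ only if $r(t)=y(t)$.

Let $M(t)=\max_{s\le t}\Gamma^1(s)$, so that $0\le dM\le d\Lambda^1_U$. Add $dM$ to $d\Lambda_T^1$ where $y_T\le y_U$, and subtract it from $d\Lambda^1_U$ elsewhere. The final difference is $\Gamma^1-M\le0$, so the resulting model belongs to $H_0$. We have $|\sqrt{1+u}-1|\le|u|$ and $(\sqrt u-\sqrt{u'})^2\le|u-u'|$. Lemma \ref{hell} and \eqref{risk} therefore give
\[
n\rho^2\le C\Big(1+\int\kappa^2dV+\int y\,dM\Big).
\]

For $\mu\in2^{\mathbb Z}$ let $E_\mu=\sup\{\mu\Gamma(t):\mu\le r(t)<2\mu\}$. At such times $\mu^2V\le\mu\Gamma$, so $\int\kappa^2dV\le4\sum_\mu E_\mu$. On the interval $\{\mu\le y<2\mu\}$, the function $M$ increases by at most $E_\mu/\mu$, so $\int y\,dM\le2\sum_\mu E_\mu$.

It remains to bound $\sum_\mu E_\mu$. Take $t$ with $\mu\le r(t)<2\mu$, and write $\lambda=\lambda(t)$, $s=\mu/\lambda$, $x=x_\lambda(t)$, $v=v_\lambda(t)$ and $g=g_\lambda$. Then $\mu\Gamma(t)=sx$ and $sv\le x$. We use \eqref{types}.

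If $y(t)<16\lambda$, then $s<16$ and $kx\le g(1+kx/s)^{1/4}$. Hence
\[
sx\le(2gs+2g^{4/3}s^{2/3})/k .
\]
The sum of this bound over dyadic $s<16$ is at most $C(1+g^2)/k$.

If $v>1/4$, then $x\le x^*:=2gk^{-3/4}$ and $s\le4x^*$. The sum of $sx^*$ over these dyadic $s$ is at most $32g^2k^{-3/2}$. Adding over $\lambda$ completes the proof.
\end{proof}

Next we show that the test detects these violations.

\begin{Lem}\label{signal}
There is a constant $C_1$ such that $\phi_n$ rejects with conditional probability at least $1-1/b-o(1)$, unless both
\begin{equation}\label{star}
x_\lambda\le2v_\lambda+2K\quad\text{on }I_\lambda,\text{ for every }\lambda\in\cL,
\end{equation}
and $\sum_\lambda g_\lambda^2\le C_1L$.
\end{Lem}

\begin{proof}
Since $(1+g)^{-1}-1\le-g+2g^2$ for $|g|\le1/8$, we have $EZ_{\lambda,1,0}^{-1}\le e^{-x_\lambda+2v_\lambda}$. If \eqref{star} fails at $(\lambda,t)$, then $P(Z_{\lambda,1,0}(t)<bL)\le b/L$, and we are done.

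Assume now \eqref{star} and $\sum g_\lambda^2>C_1L$. By \eqref{var} and \eqref{ten},
\[
E(\hat W-W)^2\le30B^2L^{5/4}=o(L^2).
\]
The critical value for $\hat W$ is $o(L)$, so it suffices to show that $W\ge L$. By \eqref{f} and \eqref{w}, the negative part of the integrand of $W$ contributes an expected amount of at most $2(5+8)L$. With probability at least $1-1/b$ it contributes at most $26bL$.

We now bound the positive part from below. For each $\lambda$ with $g_\lambda\ge2$, choose a time $t_\lambda$ that attains at least half of the supremum defining $g_\lambda$. Put $\xi=\xi_\lambda=kx_\lambda(t_\lambda)$. Then
\[
1\le g_\lambda/2\le\xi\le CK^2,\qquad1+kv_\lambda(t_\lambda)\le\xi^4 ,
\]
where the upper bound on $\xi$ comes from \eqref{star}. Let $\mu\ge\lambda$ be the dyadic number with $8\mu\le y(t_\lambda)<16\mu$. If $\mu>\lambda$, then $k\le4\xi^4$ by \eqref{types}.

\emph{Scales with $\mu<k^4\lambda$.} Here $\mu/\lambda\le C\xi^{16}$. Put $\ell=\lambda/(32k\mu)$. Let $[t^-,t^+]$ be the component containing $t_\lambda$ of the set $\{t\in I_\mu:\Gamma(t)\ge\Gamma(t_\lambda)/2\}$. Let $F_\lambda$ be the part of it on which $v_\lambda\le v_\lambda(t_\lambda)+\ell$. We claim that $E\omega_\lambda(F_\lambda)\ge\ell$.

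This is clear if $F_\lambda$ contains $\tau_\mu$ or $\tau_{2\mu}$, because of $\omega^2_\lambda$. It is also clear if $F_\lambda\ne[t^-,t^+]$, because of $\omega_\lambda^1$. Otherwise $y<16\mu$ on $[t^-,t^+]$ and $\Gamma(t^\pm)=\Gamma(t_\lambda)/2$. Then $\Lambda_U$ grows by at least $\Gamma(t_\lambda)/2$ on $[t^-,t_\lambda]$, and so does $\Lambda_T$ on $[t_\lambda,t^+]$. As $y_T$ is nonincreasing, either $y_U<16\mu$ throughout the first interval or $y_T<16\mu$ throughout the second. Hence $v_\lambda$ grows by at least $\lambda^2\Gamma(t_\lambda)/(32\mu)=\xi\ell$, which proves the claim.

On $F_\lambda$ we have $v_\lambda\le2$ and $1+kv_\lambda\le2\xi^4$. By \eqref{f} and \eqref{w}, $f(x_\lambda)w(v_\lambda)\ge ck\xi^{18}$ there. These scales thus contribute at least
\[
\Xi=\sum ck\xi_\lambda^{18}(\omega^1_\lambda+\omega^2_\lambda)(F_\lambda),\qquad\text{where }E\Xi\ge c\sum\xi_\lambda^2 .
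\]
One death adds at most $K^C$ to $\Xi$, because $\sum_{\lambda\le y/8}(\lambda/y)^2\le1$. So $\mathrm{var}\,\Xi\le K^CE\Xi$, and $\Xi\ge E\Xi/2-L$ with probability $1-o(1)$.

\emph{Scales with $\mu\ge k^4\lambda$.} Restrict time to $\{y\ge8k^4\lambda\}$. There $\hat v_\lambda-v_\lambda$ is a martingale with variance at most $v_\lambda/k^8$. By Kolmogorov's inequality, $|\hat v_\lambda-v_\lambda|\le k^{-2}$ on $\{v_\lambda\le3\}$, except with probability $3k^{-4}$. On this event $t_\lambda$ belongs to a cell, and that cell lies in the deterministic interval $\{|v_\lambda-v_\lambda(t_\lambda)|\le3k^{-2}\}$.

Over this interval the martingale $\lambda(\hat\Gamma-\Gamma)$ accumulates variance at most $6k^{-2}$. Its oscillation exceeds $\xi/(2k)$ with probability at most $96/\xi^2\le Ck^{-1/2}$. Outside these two exceptional events, the point selected in the cell satisfies $kx_\lambda\ge\xi/2$ and $v_\lambda\le2$. Through $\omega^3_\lambda$ it contributes at least $c\xi^{26}k^{-4}\ge c\xi^2$.

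By Markov's inequality, with probability $1-o(1)$ the scales at which an exception occurs account for at most half of the sum of $\xi_\lambda^2$ over this second class.

Altogether, with probability at least $1-1/b-o(1)$,
\[
W\ge c\Big(\sum_\lambda g_\lambda^2-4L\Big)-L-26bL .
\]
This exceeds $L$ when $C_1$ is large enough.
\end{proof}

\begin{The}\label{power}
There are $C$ and $n_0$, depending only on $\alpha$ and $\beta$, such that for $n\ge n_0$ the test $\phi_n$ has power at least $1-\beta$ at every $q$ with $\rho(q)^2\ge Cr_n$.
\end{The}

\begin{proof}
If $\sum g_\lambda^2\le C_1L$, then Lemma \ref{dist} gives $n\rho^2\le CL/k\le Cnr_n$. Hence, with a larger constant in the statement, $\sum g_\lambda^2>C_1L$ for every part 0 that satisfies \eqref{risk}. By Lemmas \ref{poisson} and \ref{signal}, the power is at least $1-51/b-o(1)$.
\end{proof}

\section{Limits of any test}

We now hide a small violation at a positive fraction of the scales. Let $R\ge1$, and define the entire function
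\[
\psi(z)=\Big(\frac{\sin(z/2)}{z}\Big)^4e^{-z^2/(4R)} .
\]
Let $\Pi_{\rm odd}$ and $\Pi_{\rm even}$ be the laws on the odd and on the even integers with probabilities proportional to $\psi$. Uniformly in $R$, their normalizing sums are bounded away from zero and infinity. Moreover, if $\Theta\sim\Pi_{\rm even}$, then $P(\Theta=0)\ge c$ and $E\Theta^2\le C$.

\begin{Lem}\label{mix}
Let $\nu,u\ge0$. Suppose that either (i) $u\le1/(8R)$, or (ii) $\nu>0$, $u\le\sqrt\nu/(4R^{3/2})$ and $uR^2\le\nu/2$. Then the two mixtures of Poisson laws with mean $\nu+u\Theta^2$, for $\Theta\sim\Pi_{\rm odd}$ and for $\Theta\sim\Pi_{\rm even}$, are at total variation distance at most $Ce^{-R/2}$.
\end{Lem}

\begin{proof}
Put $m=m(z)=\nu+uz^2$ and $G_j(z)=e^{-m}m^j/j!$. Then $\sum_j|G_j(z)|=\exp(|m|-\mathrm{Re}\,m)$. For $|\mathrm{Im}\,z|\le R$ the exponent is at most $2uR^2$, which is at most $R/4$ under (i). Under (ii), for $z=a\pm iR$, it is at most
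\[
\frac{(\mathrm{Im}\,m)^2}{2\,\mathrm{Re}\,m}\le\frac{4u^2a^2R^2}{\nu}\le\frac{a^2}{4R}.
\]
On the same two lines, $|\psi(z)|\le|z|^{-4}\exp\{2R+R/4-a^2/(4R)\}$ and $|\sin\pi z|\ge\sinh\pi R$. Apply the residue theorem to $\pi\psi G_j/\sin\pi z$ in the strip, where $\psi G_j$ vanishes at infinity. In both cases,
\[
\sum_{j\ge0}\Big|\sum_{l\in\mathbb Z}(-1)^l\psi(l)G_j(l)\Big|\le Ce^{(5/2-\pi)R}\le Ce^{-R/2}.
\]
This also bounds the difference between the two normalizing sums, and the result follows.
\end{proof}

Let $\rho_\times(q)\le\rho(q)$ be defined like $\rho(q)$, with the infimum taken over all $q'$ whose survival functions are ordered in either direction. It is the distance from the hypothesis of no crossing.

\begin{The}\label{lower}
There are $c$ and $n_0$, depending only on $\alpha$ and $\beta$, with the following property. Let $H_C=H_D=H$ be any known continuous survival function with $H(\infty)=0$. For $n\ge n_0$, every test of $H_0$ of level $\alpha$ has power less than $1-\beta$ at some $q$ with this censoring and $\rho_\times(q)^2\ge cr_n$.
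\end{The}

\begin{proof}
Let $A\ge4$ be a constant to be chosen, and let $J$ be the largest integer with $A^{J+1}\le\sqrt n$. Put $R=4K$, $u=1/(32R)$ and $y_j=nA^{-j}$. For $1\le j\le J+1$ choose a block $(s_j,t_j]$ with $H(s_j)=2A^{-j}$ and $H(t_j)=A^{-j}$, and let $t_0=0$.

The hazard rates are constant on each block, zero elsewhere before $t_{J+1}$, and equal to 1 afterwards. On block $j\le J$, $\Lambda_U$ grows by $u/y_j$ and $\Lambda_T$ grows by $u\Theta_j^2/y_j$. On block $J+1$, $\Lambda_T$ grows by 1 and $\Lambda_U$ is constant. We compare two priors, under which the $\Theta_j$ are independent with law $\Pi_{\rm odd}$ or with law $\Pi_{\rm even}$. The first is supported on $H_0$, because an odd $\Theta_j$ has $\Theta_j^2\ge1$.

\emph{The priors cannot be distinguished.} The second sample has the same law under both. In the first sample, view each lifetime as the first point of a Poisson process with mean measure $\Lambda_T$. Reveal the censoring times, and each whole process up to its censoring time. Given the censoring times, the total counts in the blocks $j\le J$ are sufficient. They are independent Poisson variables with means $u\Theta_j^2N_j/y_j$, where $N_j$ depends only on the censoring times and is at most the number of them that exceed $s_j$.

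By Chebyshev's inequality, $N_j\le4y_j$ for all $j$ with probability $1-o(1)$. By Lemma \ref{mix}(i), the two marginal laws of the data are at total variation distance at most $CJL^{-2}+o(1)=o(1)$.

\emph{The second prior is far from $H_0$.} Choose $\gamma>0$ with $(1-\beta)(1-\gamma)>\alpha$. There are constants $c_2$ and $C_2$, not depending on $A$, such that for large $n$ the event
\begin{equation}\label{good}
\#\{j\le J:\Theta_j=0\}\ge c_2J,\qquad\sum_{j\le J}\Theta_j^2\le C_2J
\end{equation}
has probability at least $1-\gamma$. On this event, $\Lambda_T(t_J)$ and $\Lambda_U(t_J)$ tend to zero.

Let $q'$ be any model with $\epsilon:=n\{h^2(P_T,P_T')+h^2(P_U,P_U')\}\le Ju$. Every event of probability at least $n^{-1/2}/10$ under $P_G$ has the same probability under $P_G'$, up to a factor $1+o(1)$. This applies to $\{X>s_j\}$ and $\{X>t_j\}$.

Let $p_j$ be the $P_T$-probability of an observed death in $(t_{j-1},t_j]$, and let $q_j$ be the $P_U$-probability of an observed death in $(s_j,t_j]$. For $j\le J$ we have $np_j\le2u\Theta_j^2$ and $nq_j\ge u/2$. Put
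\[
d_j=n\big(\sqrt{p_j}-\sqrt{p_j'}\big)^2,\qquad e_j=n\big(\sqrt{q_j}-\sqrt{q_j'}\big)^2 ,
\]
so that $\sum(d_j+e_j)\le\epsilon$. A hazard is the measure of observed deaths divided by the probability of being at risk. Hence
\[
\Lambda_U'(t_j)\ge\frac{u/4-e_j}{3y_j},\qquad\Lambda_T'(t_j)\le\sum_{i\le j}\frac{8u\Theta_i^2+4d_i}{y_i}.
\]
If $q'\in H_0$, it follows that
\[
u/4\le e_j+\sum_{i\le j}A^{i-j}(24u\Theta_i^2+12d_i).
\]
Summing over the $j$ with $\Theta_j=0$ gives
\[
c_2uJ/4\le24\epsilon+24C_2uJ/(A-1).
\]
For $A$ large enough, $\epsilon\ge cuJ\ge cnr_n$.

\emph{The second prior is far from the reverse order.} For the same $q'$, block $J+1$ gives $\Lambda'_T(t_{J+1})\ge c$. In contrast, the $P_U'$-probability of an observed death by $t_{J+1}$ is at most $6uJ/n$. So $\Lambda_U'(t_{J+1})\le12uJ/y_{J+1}=o(1)$, and $S_U'\le S_T'$ is impossible.

Thus $\rho_\times^2\ge cr_n$ on the event \eqref{good}. A test of level $\alpha$ with power at least $1-\beta$ throughout this event would give $(1-\beta)(1-\gamma)\le\alpha+o(1)$, a contradiction.
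\end{proof}

\section{Performance in some scenarios}

\paragraph{Case 1: crossing curves.}
Rejecting $H_0$ does not establish a crossing, since the reverse order may hold. The intersection--union principle \cite{Be} gives a test that does.

\begin{Pro}
The minimax boundary for testing the hypothesis of no crossing is $\rho_\times^2\asymp r_n$, in the sense of Theorems \ref{level}, \ref{power} and \ref{lower}.
\end{Pro}

\begin{proof}
Apply $\phi_n$ in both directions, with parameters $\alpha$ and $\beta/2$, and reject if both tests reject. If the curves are ordered, one of the two null hypotheses is true, so the level is at most $\alpha$. If $\rho_\times^2\ge Cr_n$, each test has power at least $1-\beta/2$. The lower bound is Theorem \ref{lower}.
\end{proof}

\paragraph{Case 2: complete data.}
Theorem \ref{lower} applies to exponential censoring with an arbitrarily small rate. Removing censoring altogether changes the boundary, although the factor $(\log n)^{1-o(1)}$ remains.

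\begin{The}\label{complete}
Suppose that there is no censoring and $n\ge n_0$. Then $\phi_n$ has power at least $1-\beta$ whenever
\[
\rho^2\ge\frac{C\log n}{n(\log\log n)^{3/2}} .
\]
Every test of level $\alpha$ has power less than $1-\beta$ at some $q$ with
\[
\rho^2\ge\frac{c\log n}{n(\log\log n)^{3}} .
\]
\end{The}

\begin{proof}
Let $s=S_T(t)\wedge S_U(t)$. By \eqref{risk}, $y(t)\asymp ns$ and $V(t)\ge(1-s)/(ns)$ for $t\le\tau_0$. If $y(t)<16\lambda(t)$, then $y(t)^2V(t)\le256$. So $ns\le C$ or $s\ge1/2$, that is, $\lambda(t)\asymp1$ or $\lambda(t)\asymp n$. Hence $\cL_1$ has at most $C$ elements. Under \eqref{star} we have $g_\lambda\le CK^2$. If also $\sum g_\lambda^2\le C_1L$, Lemma \ref{dist} gives $n\rho^2\le C(Lk^{-3/2}+K^3)$. Lemmas \ref{poisson} and \ref{signal} now yield the first statement.

For the second, put $R=4K$, $\nu_j=A^{2j}n^{1/4}$ and $u_j=\sqrt{\nu_j}/(4R^{3/2})$. Let $J$ be the largest integer with $\nu_J\le\sqrt n$. On $(j-1,j]$, for $j\le J$, let $\Lambda_U$ grow linearly by $(\nu_j+u_j)/n$ and $\Lambda_T$ by $(\nu_j+u_j\Theta_j^2)/n$. After time $J$ both hazard rates equal 1. Use the two priors of Theorem \ref{lower}. The first is supported on $H_0$. By the same Poisson argument and Lemma \ref{mix}(ii), they cannot be distinguished.

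Assume \eqref{good}, and let $q'\in H_0$ have $\epsilon\le J$. Define $d_j$ and $e_j$ as before, for the blocks $(j-1,j]$. All four observed laws give mass $O(n^{-1/2})$ to $\{X\le J\}$. So the hazard of each block equals its death probability up to a factor $1+O(n^{-1/2})$. Also $n|p_j-p_j'|\le C\sqrt{\nu_jd_j}$ and $n|q_j-q_j'|\le C\sqrt{\nu_je_j}$. Since $\Gamma'(j)\le0$,
\[
n\Gamma(j)\le C\sum_{i\le j}\sqrt{\nu_i}\,(\sqrt{d_i}+\sqrt{e_i})+o(u_j).
\]
If $\Theta_j=0$, the left side is at least $u_j(1-\sum_{i<j}A^{i-j}\Theta_i^2)$. Divide by $u_j$, sum over these $j$, and take $A$ large. The Cauchy--Schwarz inequality gives $c_2J/4\le CR^{3/2}\sqrt{J\epsilon}$. Thus $\epsilon\ge cJ/R^3$, and we conclude as in Theorem \ref{lower}.
\end{proof}

\paragraph{Case 3: the supremum test.}
Let $\Delta_{n,n}=\sqrt{n/2}\,\sup_{t<\tau}(\hat S_T-\hat S_U)$ be the statistic of \cite{BMV}. The next result shows that it can need $\rho^{-4}$ observations, even without censoring.

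\begin{Pro}
For every positive sequence $a_n=o(n^{-1/2})$ there are alternatives with $\rho^2\ge ca_n$ under which $\Delta_{n,n}$ has the same limit law as under two equal exponential distributions.
\end{Pro}

\begin{proof}
Write $a=a_n$, and let $U$ and $T^0$ be standard exponential variables. Put $T=a+T^0/2$ if $T^0\le2a$, and $T=T^0$ otherwise. The empirical survival functions of $T$ and $T^0$ differ by $O_P(a)$, so the statistic changes by $o_P(1)$.

Let $q'\in H_0$, and let $h_T^2,h_U^2\le a$ be the two squared distances. Since $P_T(X\le a)=0$, we have $\Lambda_T'(a)\le2h_T^2$ for small $a$. On the other hand, $\Lambda_U'(a)\ge(1-e^{-a})/2-h_U^2$. Hence $2h_T^2+h_U^2\ge ca$.
\end{proof}

\section{Discussion}

We have found the minimax rate for testing dominance, and for detecting crossings, from right-censored samples. Three points deserve emphasis:
\begin{enumerate}
\item Near-oracle power: one test detects every violation with at most a logarithmic factor more data than a test designed for that violation would need. The worst-case order of this factor is determined exactly.
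\item No assumptions on censoring: the level holds at every sample size. Knowing a common continuous censoring law would not improve the rate.
\item The effect of censoring: the hardest violations lie in the stretches over which the risk set shrinks by a constant factor, with less than one expected death in each. Complete data have only boundedly many such scales, which explains Theorem \ref{complete}.
\end{enumerate}

The results also have limitations, which suggest further work:
\begin{enumerate}
\item Constants: the test was built to establish the rate. Its constants, including $n_0$, are far too large for applications, and we report no simulations. The first rule in \eqref{test} is much simpler. By \eqref{star} and Lemma \ref{dist}, it alone attains the rate $\log n\,(\log\log n)^3/n$, so it is a natural basis for a practical version.
\item Complete data: Theorem \ref{complete} leaves the exponent of $\log\log n$ between $3/2$ and $3$.
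\item Paired samples: the independence of the groups is used in Lemma \ref{poisson}, and the rate for paired lifetimes remains open.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{ACST} S. Arnold, Y. J. Choe, M. Scarsini and I. Tsetlin. Betting on bets: anytime-valid tests for stochastic dominance. arXiv:2604.21851, 2026.
\bibitem{BD} G. F. Barrett and S. G. Donald. Consistent tests for stochastic dominance. \emph{Econometrica}, 71:71--104, 2003.
\bibitem{Ba} A. R. Barron. Uniformly powerful goodness of fit tests. \emph{Ann. Statist.}, 17:107--124, 1989.
\bibitem{BMV} F. Belzunce, C. Mart\'inez-Riquelme and J. Valenciano. Assessing dominance in survival functions: a test for right-censored data. arXiv:2504.07012, 2025.
\bibitem{Be} R. L. Berger. Multiparameter hypothesis testing and acceptance sampling. \emph{Technometrics}, 24:295--300, 1982.
\bibitem{BCG} G. Blanchard, A. Carpentier and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. \emph{Electron. J. Stat.}, 12:3713--3735, 2018.
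\bibitem{CL} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39:1012--1041, 2011.
\bibitem{CM} H. Chang and I. W. McKeague. Empirical likelihood based tests for stochastic ordering under right censorship. \emph{Electron. J. Stat.}, 10:2511--2536, 2016.
\bibitem{Da} H. E. Daniels. The statistical theory of the strength of bundles of threads. I. \emph{Proc. Roy. Soc. A}, 183:405--435, 1945.
\bibitem{Dy} R. L. Dykstra. Maximum likelihood estimation of the survival functions of stochastically ordered random variables. \emph{J. Amer. Statist. Assoc.}, 77:621--628, 1982.
\bibitem{HY} E. K. H. Hung and Y. Yu. Differentially private hypothesis testing in survival analysis. arXiv:2605.16906, 2026.
\bibitem{Ja} T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. In \emph{APPROX--RANDOM}, 562--573, 2009.
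\bibitem{JN} A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. \emph{Ann. Statist.}, 30:498--527, 2002.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.
\bibitem{LSW} O. Linton, K. Song and Y.-J. Whang. An improved bootstrap test of stochastic dominance. \emph{J. Econometrics}, 154:186--202, 2010.
\bibitem{PW} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
\bibitem{TM} Test martingales for right-censored data. Preprint, arXiv:2612.12826, 2026.
\bibitem{Wa} S. Watanabe. On discontinuous additive functionals and L\'evy measures of a Markov process. \emph{Japan. J. Math.}, 34:53--70, 1964.
\bibitem{WY} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47:857--883, 2019.
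\end{thebibliography}

\end{document}
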